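# Uniform Gaussian Limits of Neural Operators and Their Sharp Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

De Souza et al. (2025) proved that a neural operator with Gaussian parameters converges to a function-valued Gaussian process when it is tested on finitely many inputs and its widths are sent to infinity one after another. We prove that the whole operator converges. For Lipschitz activations and arbitrary square-integrable Gaussian kernel priors, the convergence holds in Wasserstein distance, uniformly over the non-compact set of input functions bounded by a given constant, and with no relation between the widths. We then find the exponent of this convergence for ReLU Fourier neural operators of width $J$. With one hidden layer the error is polynomially small. With two or more hidden layers it equals $(\log J)^{-\gamma+o(1)}$ in the uniform norm, for an explicit $\gamma$ that does not depend on the depth or the band-limit. For scalar functions on the circle, $\gamma=77/40$.

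## 1 Introduction

Neural operators (NOs; Kovachki et al., 2023) parametrize maps between function spaces. Under a Gaussian prior an NO is a random operator, and one would like to replace it by a Gaussian process (GP) when it is wide. Theorem 3.1 of de Souza et al. (2025) identifies this GP. It establishes convergence of finite-dimensional distributions along an iterated limit and gives no rate.

An operator, however, is meant to be used on an infinite-dimensional family of inputs. Finite-dimensional distributions do not show whether the limit is bounded on such a family, or whether one wide NO resembles one sample of the limit on all of it. The functional limit theorems for dense networks do not settle this, because their inputs range over compact subsets of Euclidean space.

In this work we prove that wide NOs converge as operators, and that the limit is almost surely bounded and uniformly continuous. For the Fourier and toroidal Matérn parametrizations the error is at most a negative power of the logarithm of the width. For deep ReLU Fourier neural operators (FNOs) we prove upper and lower bounds with the same power. The polynomial rates known for dense networks are therefore false for deep NOs.

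## 2 Background

This section fixes the model (Section 2.1), the distances (Section 2.2) and the standard results that we use (Section 2.3).

### 2.1 Neural operators and their priors

Let $X\subset\mathbb R^d$ be a Borel set with a finite measure $\mu$. After rescaling the kernels we may assume $\mu(X)=1$, and we write $dx$ for $d\mu(x)$. Fix a depth $D\ge2$, an input dimension $J_0$ and a Lipschitz activation $\sigma$. For hidden widths $J=(J_1,\dots,J_{D-1})$ and $J_D=1$, set
$$
Z_J=H^{(D)}\circ\sigma\circ\cdots\circ\sigma\circ H^{(1)},\qquad H^{(\ell)}[u](x)=W^{(\ell)}u(x)+\int K^{(\ell)}(x,y)u(y)\,dy .
$$
The smallest and largest hidden widths are $J_{\min}$ and $J_{\max}$.

**Priors.** All entries are independent. Those of $W^{(\ell)}$ are $\mathcal N(0,a_\ell^2/J_{\ell-1})$. Those of $K^{(\ell)}$ have the law of $J_{\ell-1}^{-1/2}\langle g,\kappa_\ell(x,y)\rangle$, where $g$ is a standard Gaussian sequence and $\kappa_\ell\in L^2(X^2;\ell^2)$. By the Karhunen–Loève expansion, this covers every centered Gaussian prior on $L^2(X^2)$.

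Let $\mathcal X_n$ be a partition of $X$ into at most $n$ cells, and let $\pi_n$ average over its cells. The partitions can be chosen so that
$$
e_n:=\sum_\ell\|\kappa_\ell-(\pi_n\otimes\pi_n)\kappa_\ell\|_{L^2}\to0 .
$$

An *FNO with band-limit $B$* has $X=\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with the uniform measure, and $\kappa_\ell(x,y)=b_\ell\,\xi(y-x)$. Here $\xi(y)=(1,\sqrt2\cos s\!\cdot\! y,\sqrt2\sin s\!\cdot\! y)_s\in\mathbb R^{(2B+1)^d}$ is the real Fourier basis with frequencies $|s|_\infty\le B$.

**Extended fields.** It is useful to replace the value $f(x)$ by a free variable $t\in\mathbb R^{J_0}$. For $\theta=(f,t)$ put $\theta_y=(f,f(y))$ and $h^0(\theta,x)=t$, and define
$$
z^{\ell+1}(\theta,x)=W^{(\ell+1)}h^\ell(\theta,x)+\int K^{(\ell+1)}(x,y)h^\ell(\theta_y,y)\,dy,\qquad h^{\ell+1}=\sigma(z^{\ell+1}).
$$
With $z_J=z^D$ we have $Z_J[f](x)=z_J(\theta_x,x)$.

**The limiting covariance.** Let $\Gamma^0=\langle t,t'\rangle/J_0$ and
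$$
\Sigma^{\ell+1}(\theta,x;\theta',x')=a_{\ell+1}^2\Gamma^\ell(\theta,x;\theta',x')+\iint\langle\kappa_{\ell+1}(x,y),\kappa_{\ell+1}(x',y')\rangle\,\Gamma^\ell(\theta_y,y;\theta'_{y'},y')\,dy\,dy'. \tag{1}
$$
For $\ell\ge1$, $\Gamma^\ell=\mathbb E\,\sigma(N)\sigma(N')$, where $(N,N')$ is the centered Gaussian pair whose covariance is $\Sigma^\ell$ at the two points. The limiting covariance function of de Souza et al. (2025) is $c_\infty[f,f'](x,x')=\Sigma^D(\theta_x,x;\theta'_{x'},x')$.

### 2.2 Distances between random operators

Fix $R>0$. Let $\mathcal F=\{f:\|f\|_{L^\infty}\le R\}$, with the $L^2$ metric, and let $T=\mathcal F\times\{|t|\le R\}$. For $p\in\{2,\infty\}$ define
$$
\mathcal W_{L^p}(Z,Z')=\inf_{\text{couplings}}\ \mathbb E\sup_{f\in\mathcal F}\|Z[f]-Z'[f]\|_{L^p}.
$$
In other normed spaces, $\mathcal W$ denotes the 1-Wasserstein distance. The positive constants $c,C$ may change from line to line. They depend on the fixed data above and never on the widths.

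### 2.3 Gaussian and matrix inequalities

For a subset $S$ of a Hilbert space, let $N(S,\delta)$ be its covering number and let $\operatorname{gw}(S)=\mathbb E\sup_{u\in S}|\langle g,u\rangle|$. We use the following facts (Ledoux and Talagrand, 1991; Bhatia, 1997; Vershynin, 2018).

- **Sudakov–Fernique.** If the increments of one centered Gaussian process are dominated in $L^2$ by those of another, then so is its expected supremum.
- **Dudley and Sudakov.** We have $\operatorname{gw}(S)\le C\sup_S|u|+C\int_0^{\operatorname{diam}S}\sqrt{\log N(S,\delta)}\,d\delta$. If $S$ is $\delta$-separated, then $\operatorname{gw}(S)\ge c\delta\sqrt{\log|S|}$.
- **Concentration.** A $\lambda$-Lipschitz function of $g$, minus its mean, is sub-Gaussian with variance proxy $\lambda^2$.
- **Maurey.** Every point of $\operatorname{conv}S$ is within $n^{-1/2}\sup_S|u|$ of an average of $n$ points of $S$.
- **Löwner.** The maps $\rho\mapsto-\log\rho$ and $\rho\mapsto\rho^{-1}$ reverse the order of positive definite matrices.

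The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm HS}^2\le\|\Sigma-\Sigma'\|_{\rm tr}$ of Powers and Størmer (1970) gives, in Euclidean dimension $n$,
$$
\mathcal W(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))^2\le\sqrt n\,\|\Sigma-\Sigma'\|_{\rm HS}. \tag{2}
$$

## 3 Wide neural operators converge as operators

The following theorem is our main result.

**Theorem 3.1 (Uniform Gaussian limit and its rate).** *There is a centered Gaussian random operator $Z_\infty:\mathcal F\to L^2(X)$ with covariance function $c_\infty$ which is almost surely bounded and uniformly continuous. It has the following properties, where the bounds hold for all large $J_{\min}$.*

**(a)** *$\mathcal W_{L^2}(Z_J,Z_\infty)\to0$ as $J_{\min}\to\infty$. Moreover, for any $f_1,\dots,f_N\in L^2$, bounded or not, $(Z_J[f_i])_i$ converges in Wasserstein distance on $L^2(X)^N$ to the centered Gaussian law with covariance $c_\infty$.*

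**(b)** *If $e_n=O(n^{-a})$ for some $a>0$, then $\mathcal W_{L^2}(Z_J,Z_\infty)\le C(\log J_{\min})^{-c}$.*

**(c)** *For an FNO with $D=2$, $\ \mathcal W_{L^\infty}(Z_J,Z_\infty)\le CJ_1^{-c}$.*

**(d)** *Consider a ReLU FNO with $D\ge3$, $B\ge1$, all $a_\ell>0$ and $b_1,b_2>0$. Put*
$$
V=d+J_0,\qquad \gamma=\frac{(2V+3)(V+9)}{4V(V+3)} .
$$
*Then*
$$
\frac{c}{(\log J_{\max})^{\gamma}}\ \le\ \mathcal W_{L^\infty}(Z_J,Z_\infty)\ \le\ \frac{C(\log\log J_{\min})^{C}}{(\log J_{\min})^{\gamma}} .
$$
*Also $\mathcal W_{L^2}(Z_J,Z_\infty)\ge c(\log J_{\max})^{-C}$, so the rate in (b) cannot be made polynomial.*

With equal widths, part (d) says that the width needed for uniform accuracy $\varepsilon$ is $\exp(\varepsilon^{-1/\gamma+o(1)})$. Section 3.1 states two lemmas behind the theorem, and Section 3.2 outlines the proof.

### 3.1 Equicontinuity and quantization

For a partition $\mathcal P$ of $T$, let $\operatorname{osc}_{\mathcal P}v$ be the supremum of $|v(\theta)-v(\theta')|$ over pairs in a common cell. For a scalar random field $v$ that depends on the widths, put
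$$
\omega(v,\mathcal P)=\sup_J\Big(\mathbb E\int(\operatorname{osc}_{\mathcal P}v(\cdot,x))^2dx\Big)^{1/2}.
$$
The first lemma substitutes for compactness of $\mathcal F$.

**Lemma 3.2 (Equicontinuity at all widths).** *For each $\tau\in(0,1)$ there are finite partitions $\mathcal Q$ of $\mathcal F$ and $\mathcal G$ of $\{|t|\le R\}$ with $\omega(z_J,\mathcal Q\times\mathcal G)\le\tau$. If $e_n=O(n^{-a})$, they can be chosen with $\log|\mathcal Q|+|\mathcal G|\le C\tau^{-C}$.*

The proof of (a) produces a limit $z_\infty$ of the extended fields. For an FNO, define its quantization error
$$
\mathcal E(n)=\inf_{|\mathcal V|\le e^n}\mathbb E\min_{v\in\mathcal V}\sup_{\theta\in T}|z_\infty(\theta,0)-v(\theta)| ,
$$
where $\mathcal V$ ranges over finite sets of bounded functions on $T$.

**Lemma 3.3 (The distance is a quantization error).** *For an FNO with a Lipschitz activation and large $J_{\min}$,*
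$$
\mathcal E(J_{\max}^3)-J_{\max}^{-1}\le\mathcal W_{L^\infty}(Z_J,Z_\infty)\le2\,\mathcal E(J_{\min}^c)+C(\log J_{\min})^{-2}.
$$

### 3.2 Outline of the proof of Theorem 3.1

The complete proofs are in Appendices A and B.

**Step 1.** Gaussian comparison carries equicontinuity through an activation, with constants free of the widths. An integral layer needs only finitely many local averages of the input to be fixed. This gives Lemma 3.2. Combined with concentration of the conditional covariance, it gives (a)–(c).

**Step 2.** A codebook for $z_\infty$ turns every Lipschitz test function into a min–max statistic, which is stable under small changes of covariance. Conversely, a finite FNO has few parameters and hence a small codebook. This gives Lemma 3.3.

**Step 3.** For ReLU, we bound $\mathcal E(n)$ above by truncating the Hermite expansion and compressing the resulting tensor features. We bound it below using rapidly oscillating inputs, on which the limit contains exponentially many nearly independent blocks. This gives (d).

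## 4 Parametrizations and computations

We apply the theorem to the two parametrizations studied by de Souza et al. (2025).

### 4.1 Fourier neural operator

Here $\kappa_\ell$ is smooth, so $e_n=O(n^{-1/d})$. Part (d) rests on the following computation.

**Proposition 4.1.** *Under the assumptions of Theorem 3.1(d), for large $n$,*
$$
c(\log n)^{-\gamma}\le\mathcal E(n)\le C(\log n)^{-\gamma}(\log\log n)^C .
$$

The proof uses the scales
$$
\beta=\frac12+\frac3{2V},\qquad \delta=m^{-\beta},\qquad \epsilon=\frac{\delta}{\sqrt m},\qquad k=\lceil\epsilon^{-2}\rceil,\qquad\text{so that}\quad \epsilon^{\frac32-\frac1{2\beta}}=m^{-\gamma}, \tag{3}
$$
where $m$ is roughly $\log n$. Informally, the features of the second layer contain about $e^m$ points at mutual distance $\delta$. Hermite degrees above $k$ have correlations of order $e^{-cm}$ between these points, so a codebook cannot capture them. These degrees have amplitude $\epsilon^{3/2}$, and taking their supremum contributes a factor $\epsilon^{-1/(2\beta)}$.

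For scalar inputs in dimensions $d=1,2,3$, the exponents are $77/40$, $3/2$ and $143/112$.

### 4.2 Toroidal Matérn operator

The kernel covariance is a product of one-dimensional Matérn covariances, with Fourier coefficients $O(|s|^{-2\nu-1})$ for some $\nu>0$. Hence $\kappa_\ell$ is Hölder continuous of every order $\alpha<\min(\nu,1)$, and $e_n=O(n^{-\alpha/d})$. Parts (a) and (b) therefore apply at every depth and smoothness.

## 5 Related works

**Infinite limits of stochastic networks.** The Gaussian limit goes back to Neal (1996), and Matthews et al. (2018) treated jointly growing widths. Functional convergence on Euclidean inputs was proved by Bracale et al. (2021) and Hanin (2023). Polynomial rates on finite input sets are due to Basteri and Trevisan (2024) and Trevisan (2023), and to Agazzi et al. (2026) for tensor programs. Functional rates appear in Eldan et al. (2021), Balasubramanian et al. (2024), Favaro et al. (2025) and Wiederhold et al. (2026). All of these concern finite-dimensional inputs. For NOs the closest work is de Souza et al. (2025), from which we take the model and the covariance recursion. We know of no earlier uniform limit theorem or rate for that model.

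**Complexity of operator learning.** Lanthaler and Stuart (2023) and Lanthaler (2024) show that exponentially large NOs are needed to approximate classes of differentiable or Lipschitz operators. Our lower bound uses parameter counting, as the latter paper does. Its target is a sample from the architecture's own limit, and it comes with a matching upper bound.

**Origins of the techniques.** The two-scale comparison in Lemma 3.2 follows the classical comparison argument for continuity of Gaussian processes (Marcus and Shepp, 1972). The smoothing of min–max statistics is that of Peccati and Turchi (2021), who extend Chatterjee (2005). For the link between quantization and Wasserstein distances, see Graf and Luschgy (2000). The Hermite description of activations is from Daniely et al. (2016). Lemmas B.2 and B.5 adapt the entropy estimates of Siegel and Xu (2024) for convex hulls of ReLU dictionaries, where the exponent $\beta$ already appears. Lemma B.4 borrows the typical-subspace idea of Schumacher (1995).

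## 6 Discussion

The GP limit of an NO describes the entire random operator, but for deep NOs it does so only at very large widths. The first layer of an FNO sees finitely many Fourier coefficients of the input. After one activation, the next integral sees the joint distribution of $(y,f(y))$, which is infinite-dimensional. A second activation applied to this object makes the rate logarithmic.

**Limitations.** We drop the RKHS assumption of de Souza et al. (2025), but we require a Lipschitz activation, which their statement does not. Uniformity is proved over $L^\infty$ balls. The sharp exponent is obtained for ReLU FNOs in the uniform norm, and the two bounds match, up to powers of $\log\log J_{\min}$, when $\log J_{\max}\asymp\log J_{\min}$. The exponents in (b) and (c) are not optimized.

---

## A Covariance function computation

We write the covariance of the infinite ReLU FNO as an inner product of features. The assumptions of Theorem 3.1(d) are in force.

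### A.1 The ReLU feature map

The orthonormal Hermite coefficients of ReLU are $\alpha_0=(2\pi)^{-1/2}$, $\alpha_1=1/2$, $\alpha_j=0$ for odd $j\ge3$, and
$$
\alpha_j^2=\frac{((j-3)!!)^2}{2\pi\,j!}\asymp j^{-5/2}\qquad\text{for even }j\ge2 .
$$
They satisfy $\sum_jj\alpha_j^2=1/2$. For $u$ in a Hilbert space put
$$
\phi(u)=\bigoplus_{j\ge0}\alpha_j|u|\,(u/|u|)^{\otimes j},\qquad\phi(0)=0 .
$$
Then $\langle\phi(u),\phi(u')\rangle=\mathbb E\,\sigma(\langle g,u\rangle)\sigma(\langle g,u'\rangle)$. Let $\phi_k$ keep the degrees $j\le k$, with $\phi_\infty=\phi$, and let $\phi_{>k}=\phi-\phi_k$.

**Lemma A.1.** *Uniformly in $1\le k\le\infty$:*

1. *$\phi_k$ is positively homogeneous and 1-Lipschitz, and it has $\alpha_0|u|$ and $u/2$ as direct summands.*
2. *$|\phi_{>k}(u)|\le Ck^{-3/4}|u|$, and $\phi_{>k}$ is $Ck^{-1/4}$-Lipschitz.*
3. *$\phi_k$ is differentiable away from $0$, and $\|\mathrm D\phi_k(u)-\mathrm D\phi_k(u')\|\le C\angle(u,u')^{1/2}$.*

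*Proof.* Let $\rho=\cos\angle(u,u')$. The squared distance between the degree-$j$ components is $\alpha_j^2[(|u|-|u'|)^2+2|u||u'|(1-\rho^j)]$. For $j\ge1$ this is at most $j\alpha_j^2|u-u'|^2$, because $1-\rho^j\le j(1-\rho)$. Parts 1 and 2 follow.

For part 3, identify $\phi(u)$ isometrically with $\sigma(\langle g,u\rangle)$. Its derivative in direction $v$ is $\mathbf 1_{\langle g,u\rangle>0}\langle g,v\rangle$. Polar coordinates in the plane of $u,u'$ show that the integral of $\langle g,v\rangle^2$ over the event where the two indicators differ is at most $C\angle(u,u')|v|^2$. Finally, $\phi_k$ is an orthogonal projection of $\phi$. ∎

### A.2 Features of the Fourier neural operator

Write $\xi(y-x)=O_x\xi(y)$, where $O_x$ is orthogonal and smooth in $x$. Define $\Psi_0=t/\sqrt{J_0}$ and
$$
M_\ell(f)=\int\xi(y)\otimes\Psi_\ell(f,f(y),y)\,dy,\qquad
\Phi_{\ell+1}=a_{\ell+1}\Psi_\ell\oplus b_{\ell+1}O_xM_\ell(f),\qquad
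\Psi_{\ell+1}=\phi(\Phi_{\ell+1}), \tag{4}
$$
where $O_x$ acts on the first tensor factor. By (1), $\Sigma^\ell$ is the Gram kernel of $\Phi_\ell$. A superscript $k$ means that $\phi$ is replaced by $\phi_k$ throughout. For finite $k$, the resulting features lie in finite-dimensional subspaces of the original feature spaces.

All features are defined for $f\in L^1$ and are positively homogeneous in $(f,t)$. We normalize them as follows. Let
$$
\Omega=\{p=(r,t,x):r\ge0,\ \max(r,|t|)=1,\ x\in\mathbb T^d\},\qquad A=\{\|f\|_{L^1}=1\}\times\Omega .
$$
The set $\Omega$ has dimension $V$. For $(f,p)\in A$ write $\Phi_\ell(f;p)=\Phi_\ell(rf,t,x)$, and similarly for the other features. Every feature indexed by $T\times\mathbb T^d$ is a multiple, by a factor in $[0,R]$, of one indexed by $A$.

Let $\nu_f$ be the image of $\lambda(y)\,dy$ under $y\mapsto(1/\lambda(y),f(y)/\lambda(y),y)$, where $\lambda=\max(1,|f|)$. It has mass at most 2, and
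$$
M^k_\ell(f)=\int_\Omega\xi(x)\otimes\Psi^k_\ell(f;p)\,d\nu_f(p),\qquad
\Phi^k_{\ell+1}(f;p)=a_{\ell+1}\Psi^k_\ell(f;p)\oplus b_{\ell+1}\,r\,O_xM^k_\ell(f). \tag{5}
$$
By induction, the features are bounded on $A$ and Lipschitz in $p$, uniformly in $f$ and $k$.

Lemma A.1(1) gives $|\Phi^k_{\ell+1}|\ge c|\Phi^k_\ell|$. Also $|\Phi_1|\ge c|t|$, and one coordinate of $M_1^k(f)$ equals $\alpha_0\int|\Phi_1(f,f(y),y)|\,dy\ge c$. Since $b_2>0$ and $\max(r,|t|)=1$, we obtain
$$
c\le|\Phi_\ell^k|\le C\quad\text{on }A,\qquad 2\le\ell\le D,\quad1\le k\le\infty. \tag{6}
$$

## B Proofs

Sections B.1–B.4 allow any Lipschitz activation. Sections B.5–B.7 prove Proposition 4.1 and Theorem 3.1(d).

### B.1 Pointwise estimates

Given the earlier layers, the channels $z_j^\ell$ are i.i.d. centered Gaussian fields. Their conditional covariance $\Sigma_J^\ell$ satisfies (1) with $\Gamma^\ell$ replaced by $\Gamma_J^\ell=J_\ell^{-1}\langle h^\ell(\theta,x),h^\ell(\theta',x')\rangle$. Put
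$$
s(x)=1+\sum_\ell\|\kappa_\ell(x,\cdot)\|_{L^2},\qquad\varrho(x,x')=\sum_\ell\|\kappa_\ell(x,\cdot)-\kappa_\ell(x',\cdot)\|_{L^2}.
$$
Then $s\in L^2(X)$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma B.1.** *For $q\ge2$, all $\theta,\theta'\in T$, and $x,x'$ outside a fixed null set,*
$$
\|z_1^\ell(\theta,x)\|_q\le Cq^Cs(x),\qquad\|z_1^\ell(\theta,x)-z_1^\ell(\theta,x')\|_q\le Cq^C\varrho(x,x'),
$$
$$
\|(\Sigma_J^\ell-\Sigma^\ell)(\theta,x;\theta',x')\|_q\le Cq^CJ_{\min}^{-c}\,s(x)s(x').
$$
*For an FNO the null set is empty.*

*Proof.* Let $\bar h=J_\ell^{-1/2}|h^\ell|$. The conditional standard deviation of $z_1^{\ell+1}(\theta,x)$ is at most
$$
a_{\ell+1}\bar h(\theta,x)+\int|\kappa_{\ell+1}(x,y)|\,\bar h(\theta_y,y)\,dy .
$$
We have $\|\bar h\|_q\le\max_j\|h_j^\ell\|_q$ and $\int|\kappa_{\ell+1}(x,y)|s(y)\,dy\le Cs(x)$. Gaussian moment bounds and Minkowski's inequality give the first estimate by induction. The same argument applied to differences gives the second. It also gives $|\Sigma^\ell|\le Cs(x)s(x')$.

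For the third estimate, note that $\Sigma^1_J=\Sigma^1$. By the conditional Marcinkiewicz–Zygmund inequality, $\Gamma_J^\ell$ is within $Cq^CJ_\ell^{-1/2}s(x)s(x')$ of its conditional mean in $L^q$. Let $S_J$ and $S$ be the $2\times2$ matrices of $\Sigma_J^\ell$ and $\Sigma^\ell$ at the two points, after dividing the two variables by $s(x)$ and $s(x')$. Couple the corresponding Gaussian pairs as $S_J^{1/2}g$ and $S^{1/2}g$. Since $\sigma$ is Lipschitz, the conditional mean of $\Gamma^\ell_J$ differs from $\Gamma^\ell$ by at most
$$
Cs(x)s(x')\,(1+|S_J|+|S|)^{1/2}\,|S_J-S|^{1/2}.
$$
Apply Cauchy–Schwarz and the inductive hypothesis, and insert the result in (1). ∎

### B.2 Proof of Lemma 3.2

Call a field *tame* if it satisfies the conclusion of the lemma, including the quantitative clause. Sums of tame fields are tame, by taking common refinements. With $w$ an independent standard Gaussian vector, write
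$$
z_1^{\ell+1}=a_{\ell+1}Y^\ell+U^{\ell+1},\qquad Y^\ell=J_\ell^{-1/2}\langle w,h^\ell\rangle ,
$$
where $U^{\ell+1}(f,x)$ is the integral term. The field $Y^0$ is linear in $t$ and hence tame. Two implications complete the induction.

**If $z_1^\ell$ is tame, so is $Y^\ell$.** Let $\mathcal P'$ refine $\mathcal P$. We claim that
$$
\omega(Y^\ell,\mathcal P')\le C\,\omega(z_1^\ell,\mathcal P)+C\sqrt{1+\log|\mathcal P|}\ \omega(z_1^\ell,\mathcal P'). \tag{7}
$$
Fix $x$ and condition on $z^\ell$. For $I\in\mathcal P$, let $O_I$ be the largest oscillation of $Y^\ell$ on a cell of $\mathcal P'$ inside $I$. Put $\bar Y=J_\ell^{-1/2}\langle w,z^\ell\rangle$. Sudakov–Fernique on $I$ gives $\mathbb E_wO_I\le C\,\mathbb E_w\operatorname{osc}_{\mathcal P}\bar Y$.

Moreover, $O_I$ is $\Delta$-Lipschitz in $w$, with $\Delta^2=CJ_\ell^{-1}\sum_j(\operatorname{osc}_{\mathcal P'}z_j^\ell)^2$. Concentration and a union bound give
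$$
\big(\mathbb E_w\max_IO_I^2\big)^{1/2}\le C\,\mathbb E_w\operatorname{osc}_{\mathcal P}\bar Y+C\Delta\sqrt{1+\log|\mathcal P|}.
$$
Given $w$ and the layers before $\ell$, the field $\bar Y$ has the law of $J_\ell^{-1/2}|w|\,z_1^\ell$. Therefore $\mathbb E(\operatorname{osc}_{\mathcal P}\bar Y)^2=\mathbb E(\operatorname{osc}_{\mathcal P}z_1^\ell)^2$. Squaring and integrating proves (7).

Now choose $\mathcal P$ with accuracy $c\tau$, and then a refinement $\mathcal P'$ with accuracy $c\tau(1+\log|\mathcal P|)^{-1/2}$. In the quantitative case both accuracies are at least $c\tau^C$.

**If $Y^\ell$ is tame, so is $U^{\ell+1}$.** Write $\kappa=\kappa_{\ell+1}$ and
$$
U^{\ell+1}(f,x)=\int Y_{xy}(f,f(y))\,dy,\qquad Y_{xy}(\theta)=\sum_jK_{1j}^{(\ell+1)}(x,y)h_j^\ell(\theta,y).
$$
For almost every $(x,y)$, the process $Y_{xy}$ has the law of $|\kappa(x,y)|\,Y^\ell(\cdot,y)$.

Take $\mathcal P=\mathcal Q\times\mathcal G$ with $\omega(Y^\ell,\mathcal P)\le\tau$. Choose representatives $\theta_{QG}$ of its cells, and put $q=2+\log|\mathcal P|$. For $f\in Q$ we approximate $U^{\ell+1}(f,x)$ first by $U'$ and then by $U''$, where
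$$
U'=\sum_{G\in\mathcal G}\int\mathbf 1_G(f(y))\,Y_{xy}(\theta_{QG})\,dy,\qquad
U''=\sum_{G\in\mathcal G}\int\pi_n[\mathbf 1_G\circ f](y)\,Y_{xy}(\theta_{QG})\,dy .
$$
Errors are measured by taking the supremum over $f$ and then the $L^2(\mathbb P\otimes\mu)$ norm.

We have $|U^{\ell+1}-U'|\le\int\operatorname{osc}_{\mathcal P}Y_{xy}\,dy$. By Minkowski and Cauchy–Schwarz, this error is at most $\|\kappa\|_{L^2}\tau$.

Let $\mu_n=\sum_{I\in\mathcal X_n}\mu|_I\otimes\mu|_I/\mu(I)$, omitting null cells. Since $\pi_n$ is self-adjoint,
$$
|U'-U''|\le|\mathcal G|\max_{Q,G}\int|Y_{xy}(\theta_{QG})-Y_{xy'}(\theta_{QG})|\,d\mu_n(y,y').
$$
The $L^2$ norm of a maximum of $|\mathcal P|$ variables is at most $e$ times their largest $L^q$ norm. By Lemma B.1, the integrand has $L^q$ norm at most
$$
Cq^C\big(|\kappa(x,y)-\kappa(x,y')|\,s(y)+|\kappa(x,y')|\,\varrho(y,y')\big).
$$
Both $\kappa(x,y)-\kappa(x,y')$ and $\varrho(y,y')$ have $L^2(\mu\otimes\mu_n)$ norm at most $2e_n$. By Cauchy–Schwarz, the second error is at most $C|\mathcal G|q^Ce_n$.

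Finally, split each $Q$ into at most $(1+1/\eta)^{n|\mathcal G|}$ parts, on each of which every value of every $\pi_n[\mathbf 1_G\circ f]$ varies by at most $\eta$. By the same maximal inequality, the oscillation of $U''$ on the new partition has norm at most $C\eta|\mathcal G|q^C$. Choose $n$ and $\eta$ so that the last two bounds are at most $\tau$. If $e_n=O(n^{-a})$, then $n$ and $1/\eta$ can be taken at most $C\tau^{-C}$. Rescaling $\tau$ finishes the proof. ∎

### B.3 Proof of Theorem 3.1(a)–(c)

Let $C_u(T)$ be the space of bounded uniformly continuous functions on $T$, and let $\mathbb V=L^2(X;C_u(T))$. For fixed parameters, $z_J(\cdot,x)\in C_u(T)$ is a Lipschitz function of the rows $K^{(\ell)}(x,\cdot)\in L^2$, so $z_J\in\mathbb V$. As a function of the parameters, $z_J$ is locally Lipschitz with polynomial growth. Thus the countably many laws of $z_J$ have finite first moments and live on one separable closed subspace of $\mathbb V$. On such a subspace $\mathcal W$ is complete.

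**Parts (a) and (b).** Take the partition of Lemma 3.2, with $N$ cells. Replace $\theta$ by the representative of its cell, and apply $\pi_n$ in $x$. By Lemmas 3.2 and B.1, this changes $z_J$ by at most $\tau+C\sqrt N e_n$ in expected $L^2(X;\ell^\infty(T))$ norm.

The result is conditionally Gaussian in the space of $\mathcal X_n$-step functions in $L^2(X;\mathbb R^N)$, which has dimension at most $nN$. By Lemma B.1, its conditional covariance is within $CNJ_{\min}^{-c}$ of a fixed matrix in expected Hilbert–Schmidt norm. By (2), whenever $J'_{\min}\ge J_{\min}$,
$$
\mathcal W(z_J,z_{J'})\le C\big(\tau+\sqrt N\,e_n+nNJ_{\min}^{-c}\big). \tag{8}
$$
Choose $\tau$, then $n$, then $J_{\min}$. This shows that the laws are Cauchy, so they converge to the law of some $z_\infty\in\mathbb V$. Under the assumption of (b) we have $\log N\le C\tau^{-C}$. Taking $n=\lceil(N/\tau)^C\rceil$ and $\tau$ equal to a small negative power of $\log J_{\min}$ in (8) gives the stated rate.

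The map $z\mapsto Z$, with $Z[f](x)=z(\theta_x,x)$, is a linear contraction from $\mathbb V$ to $\ell^\infty(\mathcal F;L^2)$. It defines $Z_\infty$ and transfers both conclusions. Each $Z_J$ is bounded and Lipschitz on $\mathcal F$. The bounded uniformly continuous operators form a closed subspace, so this subspace contains $Z_\infty$ almost surely.

By Lemma B.1, the conditional covariance of any finite family $\langle Z_J[f_i],u_i\rangle_{L^2}$ converges in probability to the one given by $c_\infty$. Hence $Z_\infty$ is centered Gaussian with that covariance. In the same way, $z_\infty$ is centered Gaussian with covariance $\Sigma^D$.

For unbounded inputs, conditioning layer by layer gives $\mathbb E\|Z_J[f]-Z_J[f']\|_{L^2}^2\le C\|f-f'\|_{L^2}^2$, uniformly in $J$. Recursion (1) gives the same inequality for the GP. Approximating each $f_i$ by bounded functions proves the last claim of (a).

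**Reduction for FNOs.** An FNO satisfies $z_J(f,t,x)=z_J(f(\cdot+x),t,0)$, and $x\mapsto z_J(\cdot,x)\in C_u(T)$ is continuous. On fields with these two properties, the $\mathbb V$ norm equals $\sup_T|z(\cdot,x)|$ for every $x$. Such fields form a closed subspace, which therefore contains $z_\infty$.

This norm also equals $\sup_{f\in\mathcal F}\|Z[f]\|_{L^\infty}$. One inequality is immediate. For the other, given $(f,t)$, set $f$ equal to $t$ on a shrinking ball around $x$ and use continuity. Consequently, for every $x$,
$$
\mathcal W_{L^\infty}(Z_J,Z_\infty)=\mathcal W\big(z_J(\cdot,x),z_\infty(\cdot,x)\big)\quad\text{in }C_u(T). \tag{9}
$$

**Part (c).** When $D=2$, we have $z_j^1=\langle g_j,\Phi_1\rangle$, with $\Phi_1$ as in (4). This feature does not depend on $\sigma$ and ranges over a fixed finite-dimensional ball. Thus $z_J$ is the image, under a fixed bounded linear map, of $1+(2B+1)^d$ conditionally independent copies of the continuous function
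$$
u\mapsto J_1^{-1/2}\sum_jw_j\sigma(\langle g_j,u\rangle)
$$
on that ball. Partition the ball into $Ch^{-C}$ cells of diameter $h$. The proof of (7), with $\mathcal P'=\mathcal P$, bounds the oscillation by $Ch\sqrt{\log(1/h)}$. At the representatives, the conditional covariance is an average of $J_1$ i.i.d. terms. So (2) gives, for $J_1'\ge J_1$,
$$
\mathcal W(z_J,z_{J'})\le Ch\sqrt{\log(1/h)}+Ch^{-C}J_1^{-1/4}.
$$
Let $J_1'\to\infty$, take $h$ to be a small negative power of $J_1$, and use (9). ∎

### B.4 Proof of Lemma 3.3

**Lower bound.** The field $z_J$ is a function of a standard Gaussian vector $g$ of dimension at most $CJ_{\max}^2$. Its norm and its local Lipschitz constant in $g$ are at most $(CJ_{\max}(1+|g|))^C$. Let $\mathcal V$ be the image of a $J_{\max}^{-C'}$-net of the ball $\{|g|\le J_{\max}^2\}$. For a large constant $C'$ and large $J_{\max}$,
$$
\log|\mathcal V|\le J_{\max}^3,\qquad\mathbb E\operatorname{dist}(z_J,\mathcal V)\le J_{\max}^{-1}. \tag{10}
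$$
The distance to $\mathcal V$ is 1-Lipschitz, which gives the bound.

**Upper bound.** Apply Lemma 3.2 with $\tau=(\log J_{\min})^{-2}$. The partition $\mathcal P$ has $N$ cells, with $\log N\le(\log J_{\min})^C$. The bound $\mathbb E\int\operatorname{osc}_{\mathcal P}z_J\,dx\le\tau$ passes to $z_\infty$. Hence there is an $x$ at which the two expected oscillations sum to at most $2\tau$. By (9), at a cost of $2\tau$ it suffices to compare the vectors $\zeta_J,\zeta_\infty\in\ell^\infty_N$ of values at the representatives.

Let $F$ be 1-Lipschitz on $\ell^\infty_N$, and let $\{v_i\}$ be a set of at most $e^n$ points. The function $F_1(v)=\min_i(F(v_i)+|v-v_i|_\infty)$ satisfies
$$
F(v)\le F_1(v)\le F(v)+2\min_i|v-v_i|_\infty .
$$
For $\lambda>0$, smooth it by
$$
F_{2}=-\frac1\lambda\log\sum_ie^{-\lambda G_i},\qquad G_i(v)=F(v_i)+\frac1\lambda\log\sum_{j\le N}\sum_\pm e^{\pm\lambda(v-v_i)_j}.
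$$
Then $|F_2-F_1|\le(n+\log2N)/\lambda$. Each $G_i$ has gradient of $\ell^1$ norm at most 1 and Hessian of entrywise $\ell^1$ norm at most $2\lambda$. So the Hessian of $F_2$ has entrywise $\ell^1$ norm at most $4\lambda$.

Conditional Gaussian interpolation now gives $|\mathbb EF_2(\zeta_J)-\mathbb EF_2(\zeta_\infty)|\le2\lambda\eta$. Here $\eta$ is the expected largest entry of $|\Sigma_J^D-\Sigma^D|$ at the representatives. Optimize over $\lambda$ and over the codebook, and use Kantorovich duality. This yields
$$
\mathcal W(\zeta_J,\zeta_\infty)\le2\,\mathcal E(n)+4\sqrt{\eta\,(n+\log2N)} .
$$
Lemma B.1 with $q=2+2\log N$ gives $\eta\le CJ_{\min}^{-c_0}$ for some $c_0>0$. Take $n=J_{\min}^{c_0/2}$. ∎

### B.5 Upper bound in Proposition 4.1

We use the notation of Appendix A and represent $z_\infty$ as $\langle g,\Phi_D\rangle$. For a map $v$ on $A$ we write $\operatorname{gw}(v)$ for $\operatorname{gw}(v(A))$. The orthogonal projection onto a subspace $E$ is $\Pi_E$.

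**Lemma B.2 (Entropy).** *For $1\le k\le\infty$ and $0<\eta<1/2$, the set $\{\|f\|_{L^1}=1\}$ has a partition into at most $\exp(C\eta^{-1/\beta}\log^2(1/\eta))$ cells, on each of which all $M_\ell^k$, $\ell<D$, vary by at most $\eta$. Consequently,*
$$
\log N(\Phi^k_\ell(A),\eta)\le C\eta^{-1/\beta}\log^2(1/\eta).
$$

*Proof.* Fix $f_0$ and let $S=\{\xi(x)\otimes\Psi^k_\ell(f_0;p):p\in\Omega\}$. We first show that, for small $h$, the set $S$ lies within $Ch^{3/2}$ of a subspace $E$ of dimension at most $Ch^{-V}\log(1/h)$.

Consider the following pieces of $\Omega$, with $x$ free in each:

- $\{|t|=1,\ 0\le r\le1\}$;
- $\{r=1,\ t=\lambda s,\ 1\le|s|\le2\}$, in the coordinates $(s,x)$, for dyadic $\lambda\in[h^{3/2}/2,1/2]$;
- $\{r=1,\ t=0\}$.

Every point of $\Omega$ is within $h^{3/2}$ of one of these $O(\log(1/h))$ pieces. On each piece we have $\Phi_1=\Lambda u$, where the constant $\Lambda\le C$ equals $1$, $\max(\lambda,|M_0(f_0)|)$ and $|M_0(f_0)|$ respectively. Unless $\Lambda=0$, in which case $\Psi_1^k=0$, the map $u$ has uniformly bounded derivatives and $c\le|u|\le C$.

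By Lemma A.1(3), $\Psi_1^k=\Lambda\phi_k(u)$ is uniformly bounded in $C^{1,1/2}$ on each piece. By (5), (6) and the chain rule, so are all later features. First-order Taylor expansions on $Ch^{-V}$ patches of each piece give $E$.

Take $n=\lceil\eta^{-1/\beta}\rceil$ and $h=n^{-1/V}$, and replace $S$ by an $\eta$-net with $C\eta^{-V}$ points. Cover the $E$-component of $2\operatorname{conv}(S\cup\{0\})$ by a volume argument. Cover its $E^\perp$-component by Maurey's lemma with $n$ terms, which has error $Ch^{3/2}n^{-1/2}\le C\eta$. Thus this convex hull is covered by $\exp(Cn\log^2n)$ balls of radius $C\eta$.

Now refine inductively. Suppose that $M_0^k,\dots,M^k_{\ell-1}$ vary by at most $C\eta$ on a cell containing $f_0$. Then $|\Psi^k_\ell(f;p)-\Psi^k_\ell(f_0;p)|\le C\eta$ on that cell. By (5), $M_\ell^k(f)$ is within $C\eta$ of the convex hull just covered, and we split the cell accordingly. After $D$ steps, rescale $\eta$. The last claim follows from the Lipschitz dependence on $p$. ∎

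From now on $m$ is large, $\delta,\epsilon,k$ are given by (3), and $L=\log m$.

**Lemma B.3 (Truncation).** $\operatorname{gw}(\Phi_D-\Phi_D^k)\le Cm^{-\gamma}L$.

*Proof.* Put $\Delta_\ell=\Phi_\ell-\Phi_\ell^k$ and $\Theta_\ell=\Psi_\ell-\Psi_\ell^k$, so that $\Delta_1=0$. Lemma A.1 and (5) give $|\Delta_\ell|+|\Theta_\ell|\le C\epsilon^{3/2}$.

Consider two points of $A$. Let $u,u'$ be their values of $\Phi_\ell^k$, and define $\Delta,\Delta'$ and $\Theta,\Theta'$ similarly. We claim that
$$
|\Theta-\Theta'|\le|\Delta-\Delta'|+C\epsilon^{1/2}\min(\epsilon,|u-u'|). \tag{11}
$$
Indeed, $\Theta=\phi_{>k}(u)+\phi(u+\Delta)-\phi(u)$. Lemma A.1(2) handles the first term. Replacing $\Delta$ by $\Delta'$ costs at most $|\Delta-\Delta'|$. What remains is
$$
\phi(u+\Delta')-\phi(u)-\phi(u'+\Delta')+\phi(u').
$$
This vanishes for $\ell=1$, and its norm is always at most $2|\Delta'|\le C\epsilon^{3/2}$. If $\ell\ge2$ and $|u-u'|\le\epsilon$, then by (6) the segment $[u,u']$ stays away from $0$. Integrating Lemma A.1(3) along it gives the bound $C|\Delta'|^{1/2}|u-u'|$. This proves (11).

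Let $\chi$ be a feature map of the kernel $\epsilon^3\exp(-|u-u'|^2/\epsilon^2)$. Then $|\chi(u)-\chi(u')|\asymp\epsilon^{1/2}\min(\epsilon,|u-u'|)$. Since $\beta>1/2$, Dudley's inequality and Lemma B.2 give
$$
\operatorname{gw}(\chi\circ\Phi_\ell^k)\le C\epsilon^{3/2}+C\epsilon^{1/2}\int_0^{C\epsilon}\eta^{-1/(2\beta)}\log(1/\eta)\,d\eta\le Cm^{-\gamma}L .
$$
By (11) and Sudakov–Fernique, $\operatorname{gw}(\Theta_\ell)\le C\operatorname{gw}(\Delta_\ell)+Cm^{-\gamma}L$.

By (5), $\Delta_{\ell+1}$ consists of $1+(2B+1)^d$ blocks. Each lies in a bounded multiple of the closed absolutely convex hull of $\Theta_\ell(A)$. So $\operatorname{gw}(\Delta_{\ell+1})\le C\operatorname{gw}(\Theta_\ell)$, and induction finishes the proof. ∎

**Lemma B.4 (Compression).** *Fix $C_0\ge\beta$ and put $\tau=m^{-C_0}$. Then $\Phi_D^k(A)$ lies within $C\tau$ of a subspace of dimension at most $\exp(mL^C)$, where $C$ may depend on $C_0$.*

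*Proof.* Let $\bar\Omega$ be a $\tau$-net of $\Omega$ with at most $m^C$ points. In (5), replace $\nu_f$ by its image $\bar\nu_f$ under a nearest-point map to $\bar\Omega$. Call the resulting features $\bar\Phi_\ell,\bar\Psi_\ell,\bar M_\ell$. They are within $C\tau$ of $\Phi^k_\ell,\Psi^k_\ell,M^k_\ell$.

Fix a cell $Q$ of Lemma B.2 at accuracy $\delta$, and fix $f_0\in Q$. There are at most $\exp(CmL^2)$ cells, so it suffices to approximate $\bar\Phi_D(Q;p)$ for each $p\in\bar\Omega$. For fixed $p$, all barred features vary by at most $C\delta$ on $Q$. All spaces below are finite-dimensional.

**Step 1: thin sets.** A *density* is a positive definite matrix of trace at most 1. Call a set $S$ *thin* if, for some density $\rho$,
$$
|u|\le C\delta\quad\text{and}\quad\langle u,(-\log\rho)u\rangle\le C\delta^2L\qquad\text{for all }u\in S .
$$
The following rules change the constants by bounded factors, and each will be used a bounded number of times.

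(i) A set of radius $C\delta$ about $0$ in a subspace $E$ of dimension at most $m^C$ is thin. Take $\rho=\Pi_E/(2\dim E)$ plus a small multiple of $\Pi_{E^\perp}$.

(ii) A union of at most $m^C$ thin sets is thin. Average their densities and use the monotonicity of the logarithm.

(iii) Bounded multiples and absolutely convex hulls of thin sets are thin, because $-\log\rho\ge0$. So are images under linear isometries: transport $\rho/2$ and extend it to the complement. With (ii), a sum of two thin sets is thin.

(iv) Suppose that $u_0\in S$, $|u_0|\le C$ and $S-u_0$ is thin. Then there is a density $\rho'$ with
$$
\langle u,(-\log\rho')u\rangle\le C\delta^2L\qquad(u\in S), \tag{12}
$$
and $\phi_k(S)-\phi_k(u_0)$ is thin.

To prove (iv), write $u_0=|u_0|e$ with $|e|=1$. Put $\rho'=(1-\delta^2)ee^\top+\delta^2\rho$ and $\mathsf H=-\log\rho'$. Monotonicity gives
$$
\mathsf H\le-\log\rho+\log\delta^{-2},\qquad\langle e,\mathsf He\rangle\le-\log(1-\delta^2).
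$$
Splitting $u=u_0+(u-u_0)$ gives (12). Next define $\hat{\mathsf H}=\bigoplus_{j\le k}-\log(\rho'^{\otimes j})$. On degree $j$ it is the sum of $j$ copies of $\mathsf H$, one acting on each factor. Hence
$$
\operatorname{tr}e^{-\hat{\mathsf H}}\le k+1,\qquad
\langle\phi_k(u),\hat{\mathsf H}\phi_k(u)\rangle=\sum_{j\le k}j\alpha_j^2\,\langle u,\mathsf Hu\rangle\le\langle u,\mathsf Hu\rangle. \tag{13}
$$
Since $\phi_k$ is 1-Lipschitz and $\log(k+1)\le CL$, the density $e^{-\hat{\mathsf H}}/(k+1)$ shows that $\phi_k(S)-\phi_k(u_0)$ is thin.

**Step 2: the increments over $Q$ are thin.** We show by induction that $\bar\Phi_\ell(Q;p)-\bar\Phi_\ell(f_0;p)$ and $\bar\Psi_\ell(Q;p)-\bar\Psi_\ell(f_0;p)$ are thin for all $p\in\bar\Omega$. For $\bar\Psi_0$ the set is $\{0\}$. Assume the claim for $\bar\Psi_\ell$ and write
$$
\bar M_\ell(f)-\bar M_\ell(f_0)=\sum_p\bar\nu_f(p)\,\xi(x)\otimes\big(\bar\Psi_\ell(f;p)-\bar\Psi_\ell(f_0;p)\big)+\sum_p(\bar\nu_f-\bar\nu_{f_0})(p)\,\xi(x)\otimes\bar\Psi_\ell(f_0;p).
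$$
The first sum ranges over a thin set, by (ii) and (iii). The second sum lies in a fixed subspace of dimension at most $|\bar\Omega|$. Its norm is at most $C\delta$, because this holds for the other two terms. So it ranges over a thin set, by (i). Now (5) and (iii) give the claim for $\bar\Phi_{\ell+1}$, and (iv) gives it for $\bar\Psi_{\ell+1}$.

**Step 3: approximation by subspaces.** Call a set *compressible* if it lies within $C\tau$ of a subspace of dimension at most $\exp(mL^C)$. The sets $\bar\Psi_1(Q;p)$ are compressible, since symmetric tensors of degree at most $k$ over a fixed finite-dimensional space span a space of dimension at most $m^C$. If all $\bar\Psi_\ell(Q;p)$ are compressible, then by (5) so are all $\bar\Phi_{\ell+1}(Q;p)$.

It remains to show that if $\ell\ge2$ and $S=\bar\Phi_\ell(Q;p)$ is compressible, with subspace $E$, then so is $\phi_k(S)$. Take $\rho'$ from (12), and now set
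$$
\mathsf H=-\log\Big((1-\delta^2)\rho'+\delta^2\frac{\Pi_E}{\dim E}\Big),\qquad\Lambda=mL+\log\frac{\dim E}{\delta^2\tau^2}.
$$
By monotonicity, $\langle u,\mathsf Hu\rangle\le C\delta^2L$ on $S$, and $\langle v,e^{\mathsf H}v\rangle\le\delta^{-2}(\dim E)|v|^2$ on $E$. The second bound gives $|\mathbf 1_{\mathsf H>\Lambda}v|\le\tau|v|$ for $v\in E$.

Hence, for $u\in S$, the vector $u'=\mathbf 1_{\mathsf H\le\Lambda}u$ satisfies $|u-u'|\le C\tau$. By (6), $|u'|\ge c$. Put $e=u'/|u'|$. Since $\exp(y)\le1+2y$ on $[0,1]$,
$$
\langle e,\exp(\mathsf H/\Lambda)e\rangle\le1+C\delta^2L/\Lambda\le1+C\delta^2/m\le1+C/k .
$$
Build $\hat{\mathsf H}$ from this $\mathsf H$ as in (13). Taking $j$-th powers for $j\le k$ gives
$$
\langle\phi_k(u'),\exp(\hat{\mathsf H}/\Lambda)\phi_k(u')\rangle\le C .
$$
Thus $\phi_k(u')$, and with it $\phi_k(u)$, is within $C\tau$ of the spectral subspace $\{\hat{\mathsf H}\le2\Lambda\log(1/\tau)\}$. This subspace does not depend on $u$. By the trace bound in (13), its dimension is at most $(k+1)\exp(2\Lambda\log(1/\tau))\le\exp(mL^C)$. ∎

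**Conclusion.** Let $E$ be the subspace of Lemma B.4. By Lemmas B.2 and B.3 and Dudley's inequality,
$$
\operatorname{gw}(\Pi_{E^\perp}\Phi_D)\le\operatorname{gw}(\Phi_D-\Phi_D^k)+\operatorname{gw}(\Pi_{E^\perp}\Phi_D^k)\le Cm^{-\gamma}L+C\tau^{1-1/(2\beta)}L .
$$
For large $C_0$ this is at most $Cm^{-\gamma}L$.

The vector $\Pi_Eg$ can be quantized with mean error $\tau$ by a codebook of logarithmic size at most $C\dim E\,\log(\dim E/\tau)$. Since $\Phi_D$ is bounded, this gives a codebook for $\langle g,\Pi_E\Phi_D\rangle$ with mean uniform error $C\tau$. Hence $\mathcal E(n)\le Cm^{-\gamma}\log m$ whenever $\log n\ge m(\log m)^C$. Take $m=\log n/(\log\log n)^C$. ∎

### B.6 Lower bound in Proposition 4.1

By homogeneity we may take $R$ to be any large constant. Let $\mathbf e$ be the first basis vector of $\mathbb R^{J_0}$, and put $f_*(y)=\sum_{i\le d}\cos(y_i)\,\mathbf e$ and $M_*=M_0(f_*)$. Since $B\ge1$,
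$$
\langle O_yM_*,O_{y'}M_*\rangle=\frac1{2J_0}\sum_i\cos(y_i-y_i').
$$
For $\varpi=(s,y)\in\mathbb R^{J_0}\times\mathbb T^d$ set
$$
u(\varpi)=a_1J_0^{-1/2}(f_*(y)+s)\oplus b_1O_yM_* .
$$
On $[-2,2]^{J_0}\times[0,1]^d$ this map is bi-Lipschitz. Its second components have a constant nonzero norm and positive pairwise inner products. Therefore, on this set,
$$
1-|\cos\angle(u(\varpi),u(\varpi'))|\asymp|\varpi-\varpi'|^2. \tag{14}
$$

Let $\mathcal C$ be the convex set of all vectors
$$
M(\nu)=\iint\xi(y)\otimes\phi(u(s,y))\,\nu_y(ds)\,dy .
$$
Here each $\nu_y$ is a finitely supported probability measure on $[-2,2]^{J_0}$ with mean zero, and $y\mapsto\nu_y$ is constant on each of finitely many boxes that partition $\mathbb T^d$.

Let $f=f_*+s(\cdot)$, where on every box of a fine subdivision $s(\cdot)$ takes its values in the proportions given by $\nu_y$. As the mesh tends to zero, $M_0(f)\to M_*$, and hence $M_1(f)\to M(\nu)$. By Lemma B.2 and homogeneity,
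$$
\log N(\mathcal C,\eta)\le C\eta^{-1/\beta}\log^2(1/\eta). \tag{15}
$$

**Lemma B.5 (Packing).** *For small $\eta$, the set $\mathcal C$ contains at least $\exp(c\eta^{-1/\beta})$ points that are $\eta$-separated.*

*Proof.* Let $h$ be small, and let $\lambda>0$ be a small constant to be fixed. Assign one bit to each pair
$$
(s_0,y_0)\in\big(3h\mathbb Z^{J_0}\cap[-1,1]^{J_0}\big)\times\big(h\mathbb Z^d\cap[0,\tfrac12]^d\big).
$$
There are $n_h\asymp h^{-V}$ bits. For $y$ in the cube $y_0+[0,\lambda h]^d$, let $\nu_y$ be the average over $s_0$ of the following measures: the point mass at $s_0$ if the bit is 0, and the uniform measure on $\{s_0\pm h\mathbf e\}$ if it is 1. Outside these cubes, let $\nu_y$ be the point mass at $0$. All these measures have mean zero.

Put $k'=\lceil(\lambda h)^{-2}\rceil$. For each site $\varpi=(s,y_0)\in h\mathbb Z^V$ that occurs, let $v_\varpi$ be the average of $\phi_{>k'}(u(s,y))$ over the cube at $y_0$. By (14), with constants independent of small $\lambda$,
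$$
|v_\varpi|^2\ge c\,k'^{-3/2},\qquad|\langle v_\varpi,v_{\varpi'}\rangle|\le Ck'^{-3/2}\exp\Big(-\frac{c\,|\varpi-\varpi'|^2}{\lambda^2h^2}\Big)\quad(\varpi\ne\varpi').
$$
For the first bound, only even degrees contribute, and we keep those in $(k',4k']$. Fix $\lambda$ so small that the off-diagonal entries in each row of this Gram matrix sum in absolute value to at most half of the diagonal entry. Its smallest eigenvalue is then at least $ch^3$.

Take two bit strings at Hamming distance $j$, with measures $\nu$ and $\nu'$. Project $M(\nu)-M(\nu')$ onto the constant coordinate of $\xi$ and the degrees above $k'$. The result is a combination of the $v_\varpi$ in which at least $j$ coefficients have size at least $ch^V$. So $|M(\nu)-M(\nu')|\ge ch^{V+3/2}\sqrt j$.

By the Gilbert–Varshamov bound there are $e^{cn_h}$ strings at pairwise distance at least $n_h/4$. Their separation is at least $ch^{(V+3)/2}=ch^{V\beta}$. Choose $h\asymp\eta^{1/(V\beta)}$. ∎

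**Blocks.** Use the scales (3). By Lemma B.5, $\mathcal C$ contains $4\delta$-separated points $M^1,\dots,M^N$ with $N\ge e^{cm}$. It also contains $\exp(c\epsilon^{-1/\beta})$ points that are $\epsilon$-separated. We have $\epsilon^{-1/\beta}=m^{1+1/(2\beta)}\gg mL^2$. So (15) and the pigeonhole principle give an $\epsilon$-separated set $\mathcal D\subset\mathcal C$ of diameter at most $2\delta$ with $\log|\mathcal D|\ge c\epsilon^{-1/\beta}$.

Put $\psi=a_2\phi(0\oplus b_1M_*)\neq0$ and
$$
S_i=\big\{\psi\oplus\tfrac{b_2}2(M^i+M):M\in\mathcal D\big\}.
$$
Since $\mathcal C$ is convex, each point of $S_i$ is a limit of features $\Phi_2(f,0,0)$ with $f\in\mathcal F$. Points in one block are $c\epsilon$-separated, and points in different blocks are $c\delta$-separated.

All these points are bounded and share the component $\psi$. Thus $|u\wedge u'|\ge|\psi|\,|u-u'|$, and $|\cos\angle(u,u')|\le\exp(-c|u-u'|^2)$. Since $k\epsilon^2\ge1$ and $k\delta^2\ge m$, it follows that
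$$
\begin{aligned}
|\phi_{>k}(u)-\phi_{>k}(u')|&\ge c\epsilon^{3/2}&&\text{for distinct }u,u'\text{ in one block},\\
|\langle\phi_{>k}(u),\phi_{>k}(u')\rangle|&\le Ce^{-cm}&&\text{for }u,u'\text{ in different blocks}.
\end{aligned}\tag{16}
$$

**No small codebook is accurate.** For a function $v$ on $\bigcup_iS_i$, let
$$
F_v(g)=\frac1N\sum_{i\le N}\max_{u\in S_i}\big|\langle g,\phi_{>k}(u)\rangle-v(u)\big| .
$$
By the symmetry of $g$, Sudakov's inequality and (16),
$$
\mathbb EF_v\ge\mathbb EF_0\ge c\,\epsilon^{3/2-1/(2\beta)}=c\,m^{-\gamma}.
$$
The function $F_v$ is a maximum of affine functions with gradients $N^{-1}\sum_i\pm\phi_{>k}(u_i)$, where $u_i\in S_i$. By (16) and $N\ge e^{cm}$, it is $Ce^{-cm}$-Lipschitz. Concentration gives, for any set $\mathcal V$ of at most $e^n$ functions,
$$
\mathbb E\min_{v\in\mathcal V}\ \max_{u\in\bigcup_iS_i}\big|\langle g,\phi_{>k}(u)\rangle-v(u)\big|\ \ge\ \mathbb E\min_{v\in\mathcal V}F_v\ \ge\ c\,m^{-\gamma}-C\sqrt n\,e^{-cm}. \tag{17}
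$$
Take $m=C_1\log n$ with $C_1$ large, so that the right side is at least $c\,m^{-\gamma}$. Replace the finitely many points $u$ by sufficiently close features $\Phi_2(f,0,0)$, with $f$ in a finite set $\mathcal F_m\subset\mathcal F$. This preserves the bound, up to halving $c$.

By (4) and Lemma A.1(1), $\Phi_D$ has a fixed positive multiple of $\phi_{>k}(\Phi_2)$ as a direct summand. This is where $D\ge3$ is used. So on $\mathcal F_m$, the process $z_\infty(\cdot,0,0)$ is a multiple of the process in (17) plus an independent process. Conditioning on the latter only translates the codebook. Hence $\mathcal E(n)\ge c(\log n)^{-\gamma}$, and this bound already holds for the restriction to $\mathcal F_m$. ∎

### B.7 Proof of Theorem 3.1(d)

Since $V\ge2$, we have $\gamma<2$. The bounds on $\mathcal W_{L^\infty}$ follow from Lemma 3.3 and Proposition 4.1.

For $\mathcal W_{L^2}$, use the set $\mathcal F_m$ above with $n=J_{\max}^3$. By (15), $\log|\mathcal F_m|\le m^C$. Let $I$ be the ball of radius $r$ around $0$ in $\mathbb T^d$. For $f\in\mathcal F_m$, let $f_r$ equal $0$ on $I$ and $f$ elsewhere.

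By (4), $|\Phi_D(f_r,0,x)-\Phi_D(f,0,0)|\le Cr$ for $x\in I$. So the averages of $Z_\infty[f_r]$ over $I$ differ from $z_\infty(f,0,0)$ by at most $Crm^C$ in expected maximum over $\mathcal F_m$. Take $r=m^{-C_2}$ with $C_2$ large. Then every codebook of size at most $e^n$ for these averages still has mean error at least $c\,m^{-\gamma}$.

An average over $I$ is at most $Cr^{-d/2}$ times the $L^2$ norm. Thus every such codebook for $Z_\infty$ has mean error at least $c\,r^{d/2}m^{-\gamma}$ in the norm $\sup_{f\in\mathcal F}\|\cdot\|_{L^2}$. Applying this to the codebook in (10) gives
$$
\mathcal W_{L^2}(Z_J,Z_\infty)\ge c\,r^{d/2}m^{-\gamma}-J_{\max}^{-1}\ge c(\log J_{\max})^{-C}. \qquad∎
$$
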